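# MERGE OR ENSEMBLE: A SHARP WIDTH THRESHOLD FOR DEEP GELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combining the weights of $K$ fine-tuned networks reproduces the same combination of their outputs with an error of second order in the update scale $\varepsilon$. Running all $K$ networks removes this error at $K$ times the width. We prove that, at equal depth, there is no regime in between. For a nondegenerate exact-GELU network of any depth and generic updates, even of rank one, the optimal error remains $\Theta(\varepsilon^2)$ as long as a single hidden layer is one neuron short of the ensemble. This holds for every $K$ up to the smallest layer dimension. Competitors may use unbounded weights, trainable biases, all skip connections, and arbitrarily large fixed widths in their other layers. For arbitrary updates and any $K$, explicit moment matrices bound the width that each layer needs at each error order. Vanishing error requires the ensemble's number of GELU units at any depth, even with attention and normalization. At a finite error order depth does help: one extra layer makes the cost of rank-one tasks on a shallow base additive. The proofs rest on derivations that differentiate an approximate identity with respect to one neuron's Gaussian gate and remain valid when the weights diverge.

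## 1 INTRODUCTION

Task arithmetic and model soups replace several fine-tuned networks by one network with combined weights (Ilharco et al., 2023; Wortsman et al., 2022). Partial merging keeps some neurons separate in order to come closer to the combined outputs (Stoica et al., 2024; Morelli and Eckstein, 2026). How much the extra neurons can achieve is a question about capacity, whichever merging algorithm is used.

Fix a base $\theta_0$, directions $a_1,\dots,a_K$, and nonzero weights $\alpha_t$ with $\sum_t\alpha_t=1$. The *experts* and the target are

$$\theta_t=\theta_0+\varepsilon a_t,\qquad g_\varepsilon=\sum_{t=1}^K\alpha_t f_{\theta_t}. \tag{1}$$

Positive weights give an ensemble. Functional addition of $T$ tasks is the case $K=T+1$, $a_1=0$, $\alpha=(1-T,1,\dots,1)$. The weight merge $\theta_0+\varepsilon\sum_t\alpha_ta_t$ has error $O(\varepsilon^2)$, and the experts placed side by side have error zero. *What is the smallest network that improves on the error order of the weight merge?*

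At equal depth, the generic answer is the full side-by-side network. Moreover, no layer can borrow width from another. Counting parameters cannot show this, since rank-one tasks contain few parameters and the competitor's other layers may contain arbitrarily many. We instead turn an approximation between two deep networks into an approximation of the same order between any one pair of corresponding layers. A matrix rank then bounds the width of that layer.

**Relation to existing approaches.** Our starting point is Anonymous (2026), which treats two tasks and one hidden layer. It classifies local error orders at the original width with fixed biases, and shows that exact addition can require three times that width. It leaves open deep networks, error orders with trainable biases or more tasks, and approximation at intermediate widths. The second-order upper bound goes back at least to Izmailov et al. (2018).

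Deep identifiability theorems concern exact equality and use complex singularities of the activation (Fefferman, 1994; Vlačić and Bölcskei, 2021). GELU has none, and recent work leaves even exact questions about deep GELU networks open (Mijoski and Karbevski, 2026; Yamins and Nayebi, 2026). Exact results would also be insufficient here, because networks of fixed size do not form a closed set (Petersen et al., 2021).

Our tools have several sources. The rank argument is Sylvester's catalecticant method (see Iarrobino and Kanev, 1999). The independence argument follows the differential forms of Ax (1971), developed for general connections by Blázquez-Sanz et al. (2021). Jaoui and Kirby (2025) prove related independence results for the error function. Derivations of $\mathbb R$ at generic points appear in Bays et al. (2010) and Fornasiero and Kaplan (2021). Our contribution is to construct derivations that act on a single GELU gate and preserve error orders along diverging parameter paths, and to obtain width bounds from them.

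## 2 SETTING AND THE WIDTH CLASSIFICATION

Let $\sigma(z)=z\Phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. A network with $L$ hidden layers computes

$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+A^\ell(h^0,\dots,h^{\ell-2}),\qquad h^\ell=\sigma(z^\ell),\qquad f_\theta=z^{L+1}\in\mathbb R^k. \tag{2}$$

The affine maps $A^\ell$ contain the biases and skip connections. Thus (2) includes multilayer perceptrons and residual networks without normalization. The base has hidden widths $m_1,\dots,m_L$ and input dimension $m_0=d$.

**Assumption 1** (Nondegeneracy and input law). For $1\le\ell\le L$, the rows $w^\ell_i$ of the base matrix $W^\ell$ are nonzero and pairwise nonparallel, and the columns of $W^{\ell+1}$ are nonzero. The input law $\mu$ has a finite fourth moment and a density that is positive on an open cube $Q_0$.

For widths $\mathbf n=(n_1,\dots,n_L)$ define

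$$E_{\mathbf n}(\varepsilon)=\inf_\Theta\|f_\Theta-g_\varepsilon\|_{L^2(\mu)}. \tag{3}$$

The infimum runs over *all* networks (2) with these widths and need not be attained.

Write a dot for $d/d\varepsilon$ at $\varepsilon=0$. The *turn* of neuron $i$ in layer $\ell$ under expert $t$ is the vector

$$\xi^1_{t,i}=\dot w^1_{t,i},\qquad \xi^\ell_{t,i}(x)=\Big(\dot W^\ell_{t,ij}+W^\ell_{ij}\,\frac{\dot z^{\ell-1}_{t,j}(x)}{z^{\ell-1}_j(x)}\Big)_{j}\quad(\ell\ge2), \tag{4}$$

taken in the quotient $\mathbb R^{m_{\ell-1}}/\mathbb Rw_i^\ell$. It records both the neuron's own update and the change arriving from earlier layers. The denominators are nonzero almost everywhere by Lemma 6. In linear coordinates on the quotient, and for multi-indices $\beta,\beta'$, set

$$M^\ell_{s,i}(x)=\Big(\sum_t\alpha_t\,\xi^\ell_{t,i}(x)^{\beta+\beta'}\Big)_{|\beta|,|\beta'|\le s},\qquad R_s^\ell=\sum_{i=1}^{m_\ell}\max_x\operatorname{rank}M^\ell_{s,i}(x). \tag{5}$$

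By analyticity, each maximum is attained at almost every $x$. Our genericity condition is

$$\mathsf G:\quad\text{for every hidden neuron, the $K$ turns are affinely independent at some }x.$$

**Theorem 1** (Global width classification). *Under Assumption 1 and $\mathsf G$, for every fixed $\mathbf n$, the order of $E_{\mathbf n}(\varepsilon)$ as $\varepsilon\downarrow0$ is given by Table 1.*

Table 1: Optimal error at equal depth. Constants may depend on the base, directions, weights $\alpha$, input law, and $\mathbf n$.

| Hidden widths | Optimal error | Order attained by |
|---|---|---|
| Some $n_\ell<m_\ell$ | $\Theta(1)$ | The zero network |
| All $n_\ell\ge m_\ell$, some $n_\ell<Km_\ell$ | $\Theta(\varepsilon^2)$ | The weight merge |
| All $n_\ell\ge Km_\ell$ | $0$ | The experts side by side |

The lower bounds are cases of a result with no condition on the directions or on $K$.

**Theorem 2** (Layerwise width bound). *Under Assumption 1, let $s\ge0$ be an integer. If $n_\ell<R_s^\ell$ for some $\ell$, then $\liminf_{\varepsilon\downarrow0}\varepsilon^{-2s}E_{\mathbf n}(\varepsilon)>0$.*

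*Proof of Theorem 1 from Theorem 2.* Since $\sum_t\alpha_t=1$, we have $R_0^\ell=m_\ell$. In general $M^\ell_{s,i}=X^\top\operatorname{diag}(\alpha)X$, where $X=((\xi^\ell_{t,i})^\beta)_{t,\,|\beta|\le s}$. This matrix has rank $K$ whenever the rows of $X$ are independent. Under $\mathsf G$, therefore, $R_1^\ell=Km_\ell$, and both lower bounds follow.

The weight merge and $g_\varepsilon$ agree to first order in $\varepsilon$. The functions $\sigma'$ and $\sigma''$ are bounded, so by induction on the layer the second parameter derivatives are $O(1+\|x\|^2)$ near $\theta_0$. The fourth moment then gives error $O(\varepsilon^2)$. The other two upper bounds are immediate. □

**Proposition 3** (Rank-one tasks are generic enough). *Under Assumption 1, let $\dot W^\ell_t=u_t^\ell(v_t^\ell)^\top$ for $t\ge2$ and $\ell\le L$. Fix $a_1$ and all other components of the directions arbitrarily. For almost all factors, $R_s^\ell=Km_\ell$ whenever $K\le\binom{m_{\ell-1}-1+s}{s}$, and $\mathsf G$ holds whenever $K\le\min(m_0,\dots,m_{L-1})$.*

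*Proof.* Fix a neuron and an input at which (4) is defined. The $K\times K$ minors of $X$ are polynomials in the factors. For $t\ge2$, the turn is $u^\ell_{t,i}v_t^\ell$ plus a term independent of the factors of layer $\ell$, so it can be placed anywhere. The vectors $(\xi^\beta)_{|\beta|\le s}$ are nonzero and span a space of dimension $\binom{m_{\ell-1}-1+s}{s}$. We can thus place the turns one at a time to make the rows of $X$ independent. Hence some minor is a nonzero polynomial. □

**Disjoint neurons no longer suffice.** For the addition of two tasks with turns $\xi,\xi'$, a Schur complement gives

$$\operatorname{rank}M^\ell_{1,i}=1+\operatorname{rank}(\xi\xi'^\top+\xi'\xi^\top).$$

So the error at the base widths is $\Theta(\varepsilon^2)$ as soon as both tasks turn one common neuron. Suppose the tasks change only the incoming weights of two different first-layer neurons. For $L=1$ they add exactly. For $L\ge2$, both turn every second-layer neuron that reads these two. If there is such a neuron, no parameter at the base widths removes the quadratic error.

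## 3 WHY NO LAYER CAN BORROW WIDTH FROM ANOTHER

### 3.1 The structural ingredient

A *circuit* is a finite straight-line program in inputs and real parameters, with gates $+,-,\times,\div,\exp,\log,\max$, and $\sigma$. *Definable* means definable with parameters in the o-minimal structure $(\mathbb R,<,+,\times,\exp,\Phi)$. Every circuit is definable.

The germs at $\tau=+\infty$ of definable functions of one variable form an ordered field containing $\mathbb R$. In any ordered field containing $\mathbb R$, write $y\prec y'$ if $y/y'$ is infinitesimal, and $y\to r$ if $r$ is real and $y-r\prec1$. The first lemma replaces an arbitrary sequence of competitors by one competitor whose parameters are germs. It is proved in Appendix B.

**Lemma 4** (From sequences to curves). *Let $G(x,v)\ge0$ be a definable partial function. Suppose that $G(\cdot,v_\nu)$ is defined almost everywhere on $Q_0$ and tends to zero in Lebesgue measure. Then there are an open cube $Q\subseteq Q_0$ and a definable curve $v(\tau)$ such that $G(x,v(\tau))$ is defined and at most $1/\tau$ for all $x\in Q$ and $\tau\ge1$.*

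A *derivation* of a field is an additive map of the field to itself that obeys the product rule. It need not vanish on $\mathbb R$.

**Lemma 5** (Gate derivations). *Let $\mathbf p$ be a finite tuple of definable germs. Consider finitely many circuits with parameters in $\mathbf p$, defined on an open cube $Q$ for large $\tau$. For almost every input $x\in Q$ the following holds.*

*There is an ordered field $\mathbb F$ extending the field generated by $\mathbb R$, $\mathbf p$, all gate values, and $\Phi(z),\phi(z)$ for all GELU arguments $z$. It has derivations $\partial_1,\dots,\partial_d$, and a derivation $D_\zeta$ for each real $\zeta$ outside*

$$C=\{r\in\mathbb R:\partial_1r=\dots=\partial_dr=0\}.$$

*Each of these derivations $D$ has the following properties.*

*(a) It kills $\mathbf p$ and $C$. Moreover, $\partial_jx_{j'}=\mathbf 1\{j=j'\}$ and $D_\zeta x=0$.*

*(b) It maps reals to reals and infinitesimals to infinitesimals. Hence $y\to r$ implies $Dy\to Dr$.*

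*(c) It obeys the chain rule at exponential and logarithm gates. At a GELU argument $z$,*

$$D\phi(z)=-z\phi(z)Dz,\qquad D\Phi(z)=\phi(z)Dz+\chi,\qquad D\sigma(z)=\sigma'(z)Dz+\chi z, \tag{6}$$

*where $\chi=\pm1$ if $D=D_\zeta$ and $z\to\pm\zeta$, and $\chi=0$ otherwise.*

**Proof mechanism.** The equation $\Phi'=\phi$ determines $\Phi$ only up to a constant, and $D_\zeta$ varies that constant at the arguments $\pm\zeta$ alone. An independence theorem shows that this is consistent with every identity involving arithmetic and exponentials (Appendix C). We then expand germs as transseries and differentiate their real coefficients, including those inside exponents. This never turns an infinitesimal into a noninfinitesimal, however fast the parameters diverge (Appendix D).

### 3.2 Each derivation acts at its own depth

Apply Lemma 5 to the base, to the experts with a germ $\varepsilon\prec1$, and to any further networks (2). For each network, let $\mathcal V_\ell$ be the span over $\mathbb Q[\mathbf p]$ of $1$ and the coordinates of its $h^0,\dots,h^\ell$. Its preactivations in layer $\ell$ lie in $\mathcal V_{\ell-1}$. Let $\zeta_i^\ell\in\mathbb R$ be the base preactivations at $x$, and write

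$$D_i^\ell=D_{\zeta_i^\ell}\quad(1\le\ell\le L),\qquad D_j^0=\partial_j,\qquad\zeta_j^0=1.$$

**Lemma 6** (Layer separation). *For $1\le \ell\le L$, the numbers $\zeta_i^\ell$ lie outside $C$, so they are nonzero and $D^\ell_i$ is defined. They are distinct up to sign. In each network, $D_i^\ell$ kills $\mathcal V_{\ell-1}$, and*

$$D_i^\ell h_q^\ell=\chi_{iq}z_q^\ell,\qquad\chi_{iq}\in\{0,\pm1\}. \tag{7}$$

*For the base and the experts, $\chi_{iq}=\mathbf 1\{i=q\}$.*

*Proof.* We use induction on $\ell$. Property (a) for $\ell=1$, and the induction hypothesis for $\ell\ge2$, give

$$D_j^{\ell-1}\zeta_i^\ell=W_{ij}^\ell\,\zeta_j^{\ell-1}. \tag{8}$$

As vectors indexed by $j$, the right sides are nonzero and pairwise nonparallel. Hence the $\zeta_i^\ell$ lie outside $C$ and are distinct up to sign within the layer.

Suppose that a preactivation $z$ in an earlier layer of any of the networks satisfies $z\to\pm\zeta_i^\ell$. Then $z\in\mathcal V_{\ell-2}$, so $D_j^{\ell-1}z=0$ for all $j$. Property (b) gives $D_j^{\ell-1}\zeta_i^\ell=0$ for all $j$, contradicting (8). This proves distinctness across layers. It also shows that $\chi=0$ for $D_i^\ell$ throughout the first $\ell-1$ layers. Since $D_i^\ell$ kills the input and the parameters, it kills $\mathcal V_{\ell-1}$. Now (6) gives (7). The last claim follows from $z^\ell_{t,q}\to\zeta_q^\ell$. □

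### 3.3 Removing layers and the rank obstruction

*Proof of Theorem 2.* Suppose that $\liminf\varepsilon^{-2s}E_{\mathbf n}(\varepsilon)=0$. We show that $n_\ell\ge R_s^\ell$ for every $\ell$.

Convergence in $L^2(\mu)$ implies convergence in Lebesgue measure on $Q_0$. Apply Lemma 4 to $\varepsilon+\varepsilon^{-2s}\|f_\Theta(x)-g_\varepsilon(x)\|$, with $v=(\varepsilon,\Theta)$ and $\varepsilon>0$. We obtain germs $\Theta$ and $0<\varepsilon\prec1$ such that, coordinatewise,

$$f_\Theta(x)-\sum_t\alpha_tf_{\theta_t}(x)\prec\varepsilon^{2s}\qquad(x\in Q). \tag{9}$$

Apply Lemma 5 to the competitor, the base, and the experts, with $\varepsilon$ and the $\alpha_t$ included in $\mathbf p$. Choose $x$ so that all ranks in (5) are maximal. Every derivation kills $\varepsilon$, so by (b) it preserves the relation $\prec\varepsilon^{2s}$.

**Removing the upper layers.** We claim that for each $\ell\ge1$ there are an element $F$ of the competitor's $\mathcal V_\ell$ and elements $F_t$ of the experts' $\mathcal V_\ell$ with

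$$F-\sum_t\alpha_tF_t\prec\varepsilon^{2s},\qquad F_t\in\sum_ic_{t,i}h_{t,i}^\ell+\mathcal V_{\ell-1},\qquad c_{t,i}\to c_i\ne0. \tag{10}$$

Here $c_{t,i}\in\mathbb Q[\mathbf p]$, and $c_i$ does not depend on $t$.

For $\ell=L$, take the inner product of (9) with a rational vector orthogonal to no column of $W^{L+1}$. Given (10) for some $\ell\ge2$, apply $\sum_i\rho_iD_i^\ell$ with rational $\rho_i$. By Lemma 6, this sends $F$ into $\mathcal V_{\ell-1}$ and sends $F_t$ to $\sum_i\rho_ic_{t,i}z_{t,i}^\ell$. The coefficient of $h_{t,j}^{\ell-1}$ in this sum tends to $\sum_i\rho_ic_iW_{ij}^\ell$. No column of $W^\ell$ vanishes, so some $\rho$ makes all these limits nonzero. This proves the claim.

**Differentiating in the layer below.** Fix $\ell$ and put $\delta_j=D_j^{\ell-1}/\zeta_j^{\ell-1}$ for $1\le j\le m_{\ell-1}$. Each $\delta_{j'}$ kills the numbers $\zeta_j^{\ell-1}$, and any product of two of these derivations kills $\mathcal V_{\ell-1}$. Both facts follow from Lemma 6, or from (a) when $\ell=1$.

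For a preactivation $z$ in layer $\ell$, let $y=(\delta_jz)_j\in\mathbb F^{m_{\ell-1}}$. Every $\delta_{j'}$ kills $y$. For the experts, (7) and (4) give

$$y_{t,i}=w_i^\ell+\varepsilon\,\xi_{t,i}^\ell(x)+O(\varepsilon^2). \tag{11}$$

We have $\sigma'=\Phi+z\phi$, and for $\nu\ge2$ the derivative $\sigma^{(\nu)}$ is $\phi$ times a nonzero integer polynomial. Hence (6) yields

$$\delta_j\sigma(z)=\sigma'(z)y_j+\chi_jz,\qquad\delta_j\sigma'(z)=\sigma''(z)y_j+\chi_j,\qquad\delta_j\sigma^{(\nu)}(z)=\sigma^{(\nu+1)}(z)y_j\quad(\nu\ge2),$$

where $\chi_j\in\{0,\pm1/\zeta_j^{\ell-1}\}$. The terms containing $\chi_j$ disappear after three differentiations:

$$\delta_{j_1}\cdots\delta_{j_\nu}\sigma(z)=\sigma^{(\nu)}(z)\,y_{j_1}\cdots y_{j_\nu}\qquad(\nu\ge3).$$

Let $r=(s+1)m_\ell+1\ge2$, and apply all products of $2r$ of the $\delta_j$ to (10). For every real homogeneous polynomial $P$ of degree $2r$, we obtain

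$$\sum_{q=1}^{n_\ell}b_qP(y^{(q)})-\sum_{t,i}\alpha_tb_{t,i}P(y_{t,i})\prec\varepsilon^{2s}. \tag{12}$$

The $y^{(q)}$ are the vectors of the competitor's neurons, and the $b_q\in\mathbb F$ do not depend on $P$. Both may be infinitely large. On the experts' side,

$$b_{t,i}=c_{t,i}\sigma^{(2r)}(z^\ell_{t,i})\to\bar b_i:=c_i\sigma^{(2r)}(\zeta_i^\ell).$$

This limit is nonzero, because $\zeta_i^\ell\notin C$ is transcendental.

**The rank obstruction.** Drop the superscript $\ell$, and let $\pi_i$ be the coordinate map to the quotient by $w_i$. Since the rows are nonparallel, there are real linear forms with $\lambda_i(w_i)=\lambda_{ii'}(w_i)=1$ and $\lambda_{ii'}(w_{i'})=0$ for $i'\ne i$. For $|\beta|\le s$ define the homogeneous polynomial of degree $r$

$$P_{i,\beta}(y)=\varepsilon^{-|\beta|}(\pi_iy)^\beta\,\lambda_i(y)^{s+2-|\beta|}\prod_{i'\ne i}\lambda_{ii'}(y)^{s+1}.$$

By (11), $P_{i,\beta}(y_{t,i})\to\xi_{t,i}^\beta$, while $P_{i,\beta}(y_{t,i'})=O(\varepsilon)$ for $i'\ne i$. A product of two of these polynomials is a real polynomial times a factor of size at most $\varepsilon^{-2s}$. Therefore (12) gives

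$$\sum_{q=1}^{n_\ell}b_qP_{i,\beta}(y^{(q)})P_{i',\beta'}(y^{(q)})\ \to\ \mathbf 1\{i=i'\}\,\bar b_i\sum_t\alpha_t\xi_{t,i}^{\beta+\beta'}. \tag{13}$$

Regard both sides as matrices indexed by $(i,\beta)$ and $(i',\beta')$. The left side has rank at most $n_\ell$. The right side is block diagonal with blocks $\bar b_iM_{s,i}^\ell(x)$, so it has rank $R_s^\ell$. A minor with a nonzero limit is nonzero. Thus $n_\ell\ge R_s^\ell$. □

## 4 VANISHING ERROR HAS THE SAME COST IN EVERY ARCHITECTURE

The gate derivations also apply without a layer structure. Consider a circuit with fixed real parameters and no maximum gates, defined throughout $Q_0$. Call it *reduced* if two conditions hold:

1. Its GELU arguments are nonconstant functions of $x$, no two of which agree up to sign.
2. For each GELU gate $u$, the derivative $\kappa_u(x)$ of the output with respect to an additive perturbation of that gate's value is not identically zero.

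**Theorem 7** (GELU count in the limit). *Let $\mu$ be as in Assumption 1, and let $g$ be computed by a reduced circuit with $N$ GELU gates. For every circuit $f_\Theta$ with fewer than $N$ GELU gates and any number of other gates,*

$$\inf_\Theta\|f_\Theta-g\|_{L^2(Q_0,\mu)}>0,$$

*where $\Theta$ ranges over all parameters for which $f_\Theta$ is defined almost everywhere.*

*Proof.* Otherwise Lemma 4 gives germs $\Theta$ with $f_\Theta(x)\to g(x)$ on a cube. Apply Lemma 5 to both circuits. By analyticity we may choose $x$ so that the target's arguments $\zeta_u=z_u(x)$ are distinct up to sign, with $\nabla z_u(x)\ne0$ and $\kappa_u(x)\ne0$.

The $\partial_j$ obey the chain rule at every gate of the target. So $(\partial_j\zeta_u)_j=\nabla z_u(x)$, and $\zeta_u\notin C$. In the target, $D_{\zeta_u}$ obeys the chain rule except at gate $u$, where it adds $\zeta_u$. Hence

$$D_{\zeta_u}g(x)=\zeta_u\kappa_u(x)\ne0.$$

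By (b), $D_{\zeta_u}f_\Theta(x)\ne0$. Consider the first gate of the competitor whose value $D_{\zeta_u}$ does not kill. A maximum of two germs equals one of them, so (a) and (c) force this gate to be a GELU gate whose argument tends to $\pm\zeta_u$. Different $u$ give different gates, and the competitor has at least $N$ of them. □

**Corollary 8** (Ensembles of experts are incompressible). *Let the base be a reduced circuit with $N$ GELU gates, defined on $Q_0$ for all parameters near $\theta_0$. Suppose that at each GELU gate the functions $\dot z_{1,u},\dots,\dot z_{K,u}$ are distinct. For every sufficiently small $\varepsilon>0$, the least number of GELU gates in a fixed circuit that approximates $g_\varepsilon$ arbitrarily well is $KN$.*

*Proof.* It suffices to show that the side-by-side circuit is reduced. For $t\ne t'$, the difference $z_{t,u}-z_{t',u}=\varepsilon(\dot z_{t,u}-\dot z_{t',u})+O(\varepsilon^2)$ is a nonzero function for small $\varepsilon>0$. Every other required nonvanishing holds at $\varepsilon=0$ and persists by continuity. □

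A GELU transformer on a fixed number of tokens, viewed as a function of their embeddings, is a circuit with one GELU gate per MLP neuron and token. When it satisfies the hypotheses of Corollary 8, any transformer that reaches vanishing merge error needs $K$ times its total MLP width. Additional depth, attention heads, or residual dimensions do not lower this count. Theorem 7 also shows that the exact widths found by Anonymous (2026) remain lower bounds for arbitrarily accurate approximation at any depth, because the networks attaining them are reduced.

## 5 AN EXTRA LAYER HAS A DIFFERENT WIDTH BUDGET

Equal depth is necessary in Theorem 1. An additional layer can multiply features, and can thereby exploit low rank.

**Proposition 9** (Additive cost with one more layer). *Let the base have one hidden layer of width $m$. Let $\mu$ have compact support, and let $\dot W^1_t=u_tv_t^\top$ for all $t$. For each $s\ge1$, networks with two hidden layers of widths*

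$$(s+1)m\qquad\text{and}\qquad kK\sum_{j=1}^s(j+2)^2$$

*achieve error $O(\varepsilon^{s+1})$.*

*Proof.* Put $y_t=v_t^\top x$. Expanding each activation around its base preactivation gives, uniformly on the support,

$$g_\varepsilon=B_0+\sum_{t=1}^K\sum_{j=1}^sy_t^jB_{t,j}+O(\varepsilon^{s+1}).$$

Each coordinate of $B_0$ and $B_{t,j}$ is an affine function of $x$ and of the values $\sigma^{(\nu)}(z_i)$ for $\nu\le s$. Finite differences of the $(s+1)m$ neurons $\sigma(z_i+\nu\eta)$ approximate all these values as $\eta\to0$.

For a scalar $B$, the product $y^jB$ is a linear combination of the $j+2$ powers $(y+\nu B)^{j+1}$, $0\le\nu\le j+1$. Choose $c$ with $\sigma^{(j+1)}(c)\ne0$. A power $Y^{j+1}$ is a locally uniform limit of scaled finite differences of the $j+2$ neurons $\sigma(c+\nu\eta' Y)$. So each product costs $(j+2)^2$ second-layer neurons, and skip connections supply $y_t$ and $B_0$. For each $\varepsilon$, take $\eta'$ and then $\eta$ small enough. □

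For scalar output and generic rank-one tasks with $K\le d$, beating second order thus takes $Km$ neurons in one hidden layer and at most $3m+25K$ neurons in two.

## 6 LIMITATIONS AND CONCLUSION

The lower bounds are proved by contradiction and give no explicit constants. Intermediate widths may reduce the constant in front of $\varepsilon^2$, which is consistent with the gains reported for partial merging. When $\mathsf G$ fails, as it must if $K>\min(m_0,\dots,m_{L-1})$, we do not claim that Theorem 2 is sharp. Attention and normalization are covered by Section 4 but not by Theorem 1. All results concern the exact GELU and fidelity to (1), rather than task loss.

For generic tasks at equal depth, only two widths matter. The base widths achieve second order, and any better order requires the full ensemble in every layer. Greater depth can lower the cost of a finite error order, but it cannot lower the number of GELU units needed for vanishing error.

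## AI USE STATEMENT

An AI system developed and wrote this manuscript. The proofs have not been peer reviewed or machine checked, and no experiments were run.

## A CITED RESULTS AND PROOF MAP

Appendix B proves Lemma 4. Appendix C constructs the derivations of Lemma 5 on $\mathbb R$, and Appendix D extends them to germs. We use the following known results.

**O-minimality.** The Pfaffian closure of the real field is o-minimal and defines $\exp$ and $\Phi$ (Speissegger, 1999). Hence our structure is o-minimal. We use these standard consequences (van den Dries, 1998):

- Definable choice holds.
- The sets in a definable family have boundedly many connected components.
- Definable functions are $C^1$ off a set with empty interior, definable over the same parameters.
- Definable sets with empty interior are Lebesgue null.
- Definable closure is a pregeometry. A tuple is independent over $S$ exactly when it lies in no $S$-definable set with empty interior.

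**Transseries** (van den Dries et al., 2001; Aschenbrenner et al., 2017, Appendix A). Let $X$ be an iterated logarithm of the formal variable. Put $F_0=\mathbb R((X^{-1}))$ and $\Gamma_0=X\mathbb R[X]$. Let $F_{n+1}$ be the field of formal sums

$$\sum_{v\in\Gamma_n}y_ve^v,\qquad y_v\in F_n, \tag{14}$$

with reverse well-ordered support, ordered by the sign of the leading coefficient. Let $\Gamma_{n+1}$ consist of the sums supported on $v>0$. Each $y\in F_n$ is uniquely $v_0+\dots+v_n+r+\eta$, with $v_i\in\Gamma_i$, $r\in\mathbb R$, and $\eta\prec1$. Its exponential is

$$e^y=e^{v_0}\cdots e^{v_n}\,e^r\sum_{\nu\ge0}\eta^\nu/\nu!. \tag{15}$$

Write $\mathbb F_X=\bigcup_nF_n$. The field $\mathbb T$ of transseries is the increasing union of the $\mathbb F_X$ over all iterated logarithms $X$. Real powers are included through $X^r=e^{r\log X}$. The standard derivation $y\mapsto y'$ of $\mathbb T$ has constant field $\mathbb R$. It obeys the chain rule for exponentials and for real power series in an infinitesimal.

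**Embedding** (Aschenbrenner et al., 2024, Corollary 13.4). The field of germs definable in the Pfaffian closure of the real field embeds into $\mathbb T$ as an ordered differential field over $\mathbb R$. We fix such an embedding and restrict it to our definable germs, calling it $\iota$. Rolin et al. (2024) construct explicit embeddings of this kind for related structures.

## B PROOF OF THE CURVE LEMMA

Choose $\eta_\nu\to0$ so that, for large $\nu$, the set $U_\nu=\{x\in Q_0:G(x,v_\nu)\le\eta_\nu\}$ has at least half the volume of $Q_0$. For $\rho>0$, apply to $U_\nu$ in turn the $d$ operations

$$U\mapsto\{x:x+[0,\rho]\mathbf e_j\subseteq U\},\qquad j=1,\dots,d.$$

All the resulting sets belong to finitely many definable families. So they meet each coordinate-parallel line in at most $B$ components, with $B$ independent of $\nu$ and $\rho$. Each operation removes length at most $B\rho$ from every line in its direction, and hence volume $O(\rho)$.

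For a small fixed $\rho$, the final set is therefore nonempty for all large $\nu$. This means that $U_\nu$ contains a cube of side $\rho$. Along a subsequence these cubes converge, and then contain a common open cube $Q$. For every $\tau\ge1$, the set of $v$ with $G(\cdot,v)$ defined and at most $1/\tau$ on $Q$ is thus nonempty. These sets form a definable family, and definable choice gives $v(\tau)$. □

## C DERIVATIONS OF THE REAL FIELD

Fix a countable set $S\subset\mathbb R$ containing $\sqrt{2\pi}$. Let $x\in\mathbb R^d$ be independent over $S$. This excludes only countably many null sets.

**Input derivations.** Extend the coordinates of $x$ to a basis of $\mathbb R$ for definable closure over $S$. Every real is $G(b)$, where $G$ is $S$-definable and $b$ is a tuple of distinct basis elements beginning with $x$. By independence, $G$ is $C^1$ near $b$, and two such functions that agree at $b$ agree near $b$. Hence

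$$\partial_j\big(G(b)\big)=\frac{\partial G}{\partial x_j}(b)$$

is well defined. It is a derivation of $\mathbb R$ that kills $S$ and obeys the chain rule for $\exp$ and $\Phi$. The common kernel $C$ of $\partial_1,\dots,\partial_d$ is closed under these two functions and is algebraically closed in $\mathbb R$.

**Differential forms.** Let $\Omega$ be the $\mathbb R$-vector space of Kähler differentials of $\mathbb R$ over $C$. Its linear functionals correspond to the derivations of $\mathbb R$ that kill $C$. Differentials $du_1,\dots,du_n$ are linearly dependent exactly when $u_1,\dots,u_n$ are algebraically dependent over $C$. The forms

$$\omega_u=e^{-u}d(e^u)-du,\qquad\psi_z=d\Phi(z)-\phi(z)\,dz$$

measure the failure of the two chain rules. Let $\Lambda$ be the span of all $\omega_u$, $u\in\mathbb R$.

The map $u\mapsto\omega_u$ is additive, and $\omega_u=0$ implies $u\in C$. Indeed, otherwise $e^u$ would be algebraic over $C(u)$, say of degree $n$, and would satisfy $dy/du=y$. Its norm would be a nonzero rational function $N$ with $dN/du=nN$, which is impossible.

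**Lemma 10** (Independence of Gaussian gates). *The forms $\psi_z$, for $z>0$ and $z\notin C$, are linearly independent modulo $\Lambda$.*

*Proof.* Suppose not, and let $z_1,\dots,z_n$ index a minimal dependent set. Put

$$\varpi_i=\omega_{-z_i^2/2}=\frac{d\phi(z_i)}{\phi(z_i)}+z_i\,dz_i\ne0,\qquad\widetilde\psi_i=\psi_{z_i}-\Phi(z_i)\varpi_i.$$

Let $\mathcal L_j(a\,db)=\partial_ja\,db+a\,d(\partial_jb)$ be the Lie derivative. The chain rules for $\partial_j$ give $\mathcal L_j\omega_u=0$ and $\mathcal L_j\psi_{z_i}=\partial_j(\Phi(z_i))\varpi_i$. Together with direct exterior differentiation, this gives

$$\mathcal L_j\widetilde\psi_i=0,\qquad d\omega_u=0,\qquad d\widetilde\psi_i=\varpi_i\wedge\widetilde\psi_i. \tag{16}$$

Write the dependence as

$$\sum_ic_i\widetilde\psi_i=\lambda=\sum_\nu b_\nu\omega_{u_\nu},$$

with $c_1=1$, all $c_i\ne0$, and independent $\omega_{u_\nu}$. By minimality, $\widetilde\psi_2,\dots,\widetilde\psi_n$ are independent modulo $\Lambda$. Applying each $\mathcal L_j$ therefore shows that all $c_i$ and $b_\nu$ lie in $C$. Applying $d$ and eliminating $\widetilde\psi_1$ then gives

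$$\sum_{i\ge2}c_i(\varpi_i-\varpi_1)\wedge\widetilde\psi_i+\varpi_1\wedge\lambda=0.$$

Contract with a functional that vanishes on $\Lambda$ and on all of $\widetilde\psi_2,\dots,\widetilde\psi_n$ except $\widetilde\psi_i$. This shows that $\varpi_i=\varpi_1$. It follows that $\varpi_1\wedge\lambda=0$, so $\lambda=b\varpi_1$. Applying the $\mathcal L_j$ again gives $b\in C$.

Write $z=z_1$. For $i\ge2$, the equality $\varpi_i=\varpi_1$ implies that $z_i^2=z^2+\gamma_i$ with $\gamma_i\in C\setminus\{0\}$. Set

$$H=\frac{b+\sum_ic_i\Phi(z_i)}{\phi(z)}.$$

The dependence, divided by $\phi(z)$, becomes

$$dH=\Big(zH+1+\sum_{i\ge2}c_ie^{-\gamma_i/2}\,\frac z{z_i}\Big)dz. \tag{17}$$

So $H$ is algebraic over $C(z)$, and (17) is a differential equation in the finite extension $C(z,H,z_2,\dots,z_n)$. The normalized trace to $C(z)$ commutes with $d/dz$. It kills each $z/z_i$ with $i\ge2$, because $z^2+\gamma_i$ is not a square in $C(z)$. We obtain a rational function $\bar H$ with

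$$d\bar H/dz-z\bar H=1.$$

At a finite pole of $\bar H$, the left side would have a pole. For a nonzero polynomial $\bar H$, the left side would have positive degree. Finally, $\bar H=0$ is not a solution. This contradiction proves the lemma. □

We have $\psi_{-z}=-\psi_z$, and $\psi_z=0$ for $z\in C$. For each $\zeta\notin C$, Lemma 10 therefore gives a derivation $D_\zeta$ of $\mathbb R$ that kills $C$ and satisfies, for all real $r$,

$$D_\zeta e^r=e^rD_\zeta r,\qquad D_\zeta\Phi(r)=\phi(r)D_\zeta r+\mathbf 1\{r=\zeta\}-\mathbf 1\{r=-\zeta\}. \tag{18}$$

Subtracting $\sum_j(D_\zeta x_j)\partial_j$ preserves these properties and arranges $D_\zeta x=0$.

## D PROOF OF THE GATE DERIVATION LEMMA

### D.1 Expansions of the exponential and of $\Phi$

For a definable germ $y$, the transseries $\iota(e^y)$ and $e^{\iota y}$ are positive and have the same logarithmic derivative. Their ratio is thus a real constant $e^{\vartheta(\iota y)}$. The map $\vartheta$ is additive. It vanishes on bounded germs, as one sees by comparing limits. Extend it to a $\mathbb Q$-linear map $\mathbb T\to\mathbb R$ that vanishes on all bounded elements.

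Now replace the exponential $e^y$ of $\mathbb T$ by $e^{\vartheta(y)}e^y$. This only rescales the symbols $e^v$ in (14) by real factors, multiplicatively in $v$. The description (14)–(15) of each $\mathbb F_X$ and the rule $(e^y)'=y'e^y$ remain valid. After this change $\iota$ preserves exponentials, and we identify germs with their images.

For a germ $z$, we claim that

$$\Phi(z)=\begin{cases}\sum_{\nu\ge0}\Phi^{(\nu)}(r)\,\eta^\nu/\nu!,&z=r+\eta,\ r\in\mathbb R,\ \eta\prec1,\\[2pt]\mathbf 1\{z>0\}-\phi(z)J(1/z),&1/z\prec1,\end{cases} \tag{19}$$

where $J(Y)=\sum_{\nu\ge0}(-1)^\nu(2\nu-1)!!\,Y^{2\nu+1}$. This integer power series satisfies

$$J(Y)/Y+Y^2J'(Y)=1. \tag{20}$$

In either case of (19), both sides have derivative $\phi(z)z'$, and their difference is infinitesimal. The difference is therefore a real infinitesimal, which is zero.

### D.2 Extending a derivation of $\mathbb R$

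Given a derivation $D$ of $\mathbb R$, define it on $\mathbb F_X$ recursively by

$$D\sum_\nu r_\nu X^\nu=\sum_\nu(Dr_\nu)X^\nu,\qquad D\sum_{v\in\Gamma_n}y_ve^v=\sum_{v\in\Gamma_n}(Dy_v+y_vDv)e^v. \tag{21}$$

Supports do not grow, so these sums exist. Each coefficient of a product is a finite sum, and $v\mapsto Dv$ is additive. Hence (21) is a derivation.

**Infinitesimals are preserved.** This is clear in $F_0$. An element (14) is infinitesimal exactly when it is supported on $v\le0$ and $y_0$ is infinitesimal. By induction, (21) preserves both conditions.

**Power series.** Let $P\in\mathbb R[[Y]]$, and let $P^D$ be obtained by applying $D$ to its coefficients. For $\eta\prec1$,

$$D\big(P(\eta)\big)=P^D(\eta)+P'(\eta)D\eta. \tag{22}$$

In $F_0$, each power of $X$ occurs in only finitely many powers of $\eta$, so we may differentiate term by term. In $F_{n+1}$, write $\eta=\eta_0+\eta_1$, where $\eta_0\in F_n$ is infinitesimal and $\eta_1$ is supported on $v<0$. Then

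$$P(\eta)=\sum_\nu P^{(\nu)}(\eta_0)\,\eta_1^\nu/\nu!.$$

By Neumann's lemma, each $e^v$ occurs in only finitely many terms. Differentiating term by term and using the induction hypothesis for each $P^{(\nu)}$ gives (22).

**Chain rules.** Let $D$ be one of the derivations from Appendix C. Equations (15), (21), and (22) give $De^y=e^yDy$ throughout $\mathbb F_X$. This implies the chain rule at logarithm gates. Since $D\sqrt{2\pi}=0$, it also implies the chain rule for $\phi$.

If $1/z\prec1$, then (19), (20), and (22) give $D\Phi(z)=\phi(z)Dz$. If $z=r+\eta$, apply (22) to the first series in (19). For $\nu\ge1$, the function $\Phi^{(\nu)}$ is $\phi$ times an integer polynomial, so $D(\Phi^{(\nu)}(r))=\Phi^{(\nu+1)}(r)Dr$. Only the constant coefficient can violate the chain rule. Thus

$$D\Phi(z)=\phi(z)Dz+\big(D\Phi(r)-\phi(r)Dr\big).$$

With (18), this proves (6).

### D.3 Killing the parameters

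**Supports are countable.** We include the argument, which goes back to Esterle (1977). Call an ordered set *short* if every monotone sequence in it indexed by the first uncountable ordinal is eventually constant. The sets $\mathbb R$ and $\mathbb Z$ are short, and reverse well-ordered subsets of a short set are countable.

A series field with short coefficient field and short exponent group is short. Otherwise, after passing to a subsequence and changing signs, it contains a strictly increasing sequence $(y_\alpha)$ indexed by the first uncountable ordinal. For fixed $\alpha$, the leading exponent of $y_\beta-y_\alpha$ is nondecreasing in $\beta>\alpha$, so it eventually equals some $v_\alpha$. The $v_\alpha$ are nonincreasing, so they eventually equal some $v$. From that point on, the coefficient of $y_\alpha$ at $v$ is nondecreasing and not eventually constant, a contradiction.

By induction, all $F_n$ and $\Gamma_n$ are short, and all supports in (14) are countable. A second induction, using (21), shows that for each $y\in\mathbb F_X$ there is a countable set of reals such that any derivation killing this set has an extension (21) that kills $y$.

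**Completion of the proof.** Let $S$ contain $\sqrt{2\pi}$ and such a countable set for every entry of $\mathbf p$ and every $X$ with $\mathbf p\subset\mathbb F_X$. Then $S$ is countable and does not depend on the input. Almost every $x\in Q$ is independent over $S$. For such an $x$, Appendix C supplies $\partial_j$ and $D_\zeta$ on $\mathbb R$, and all of them kill $C\supseteq S$.

Choose $X$ so that $\mathbb F=\mathbb F_X$ contains the finitely many germs listed in Lemma 5, and extend the derivations by (21). Property (a) follows from Appendix C and the choice of $S$. Properties (b) and (c) were proved in Appendix D.2. □
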